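\documentclass{aa}

\usepackage[varg]{txfonts}
\usepackage{natbib}
\usepackage{amsmath}
\usepackage{bbold}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\def\t{^\mathrm{T}}
\def\id{\mathbb{1}}
\def\L{\mathcal{L}}
\def\O{\mathcal{O}}
\def\mean#1{\overline{#1}}
\def\leaf{\textsc{leaf}}
\def\spleaf{\textsc{s+leaf}}
\def\celerite{\textit{celerite}}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tril}{tril}
\DeclareMathOperator{\triu}{triu}

\begin{document}

\title{A short proof of the \spleaf{} Cholesky decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subtitle{Factorizing by forward substitution}
\institute{}

\abstract{
  The likelihood of a time series with correlated Gaussian noise is usually
  evaluated through the Cholesky decomposition of its covariance matrix.
  Delisle, Hara, and Ségransan showed that when a positive definite matrix is
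  the sum of a semiseparable part and a variable-band (\leaf{}) part, its
  Cholesky factor has the same structure.
  For a bounded rank and bounded bandwidths, this factor can be computed at a
  cost that is linear in the size of the dataset.

  In this article, we give a shorter proof of this theorem, with the same
  hypotheses and the same bounds on the operation count and on the memory.
  The structure of the factor is read from a single linear identity, without
  any ansatz or expansion of a product of structured matrices.
  The same identity shows that the whole factorization consists of forward
  substitutions, so that the solving algorithm is the only recursion that
  needs to be derived.

  We also recover the original explicit formulas, their preconditioned form,
  and the cost of the gradient of the likelihood.
}

\maketitle

\section{Introduction}
\label{sec:intro}

Stellar variability and instrumental effects both introduce correlations
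between astronomical measurements.
For $n$ measurements with a general covariance matrix, a direct evaluation of
the Gaussian likelihood takes $\O(n^3)$ operations, which motivates the use of
structured noise models.
Mixtures of damped sinusoids, for instance, have semiseparable covariance
matrices, for which the cost is linear in $n$
\citep{ambikasaran2015,foremanmackey2017}.
\citet[hereafter DHS]{delisle2020} added to this \celerite{} model a sparse
component, called \leaf{}, whose bandwidth may change arbitrarily from one row
to the next.
Their main result is that the Cholesky factor of a positive definite matrix of
this \spleaf{} class keeps the same rank and the same bandwidths, and can be
computed efficiently.

The proof of DHS, which is the only one we know of for the full statement,
follows the method of \citet{foremanmackey2017}.
A structured form is postulated for the factor $L$, and the diagonal and
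off-diagonal entries of $LDL\t$ are expanded with the help of two auxiliary
tensors.
The resulting equations are underdetermined, and a solution is selected by
matching coefficients.
An induction on two coupled arrays then shows that this solution is sparse.
The solving algorithm is derived separately.

Related results are known for other classes of matrices.
Without the semiseparable part, the theorem is the classical absence of fill-in
outside the envelope of a matrix, where each row of the factor is obtained by a
short forward substitution \citep{jennings1966,george1981}.
Without the \leaf{} part, it is the \celerite{} factorization
\citep[see also][]{andersen2020}.
More generally, triangular factors are known to inherit rank structures
\citep{vandebril2008,eidelman2014}.
\citet{paltorp2026} give a recent derivation for sequentially semiseparable
covariance matrices, which also proceeds by matching the blocks of the product
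of the factors.
An \spleaf{} matrix belongs to this larger class, but the order of its
representation may depend on the largest bandwidth, whereas the bounds of DHS
only involve averages.
For a constant bandwidth, solvers based on orthogonal transformations are also
available \citep{chandrasekaran2003,chen2026}.

In this article, we start from the equation $L^{-1}C=DL\t$, which is linear in
the covariance matrix $C$ once $L$ is fixed.
The two components of $C$ can thus be treated separately, and no cross terms
appear.
Our argument extends the row-by-row envelope method mentioned above.
The relation $LDW=V$, which we take as the definition of the generator $W$ of
the factor, is already implicit in the recursions of
\citet{foremanmackey2017} and DHS
\citep[see also][for the semiseparable case]{andersen2020}.
The theorem and the resulting algorithm are those of DHS, and our contribution
is the proof.

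In Sect.~\ref{sec:spleaf}, we state and prove the theorem.
In Sect.~\ref{sec:example}, we illustrate the proof with calibration noise.
We conclude in Sect.~\ref{sec:conclusion}.

\section{The \spleaf{} decomposition}
\label{sec:spleaf}

We recall the general Cholesky decomposition in Sect.~\ref{sec:general}, state
the theorem in Sect.~\ref{sec:statement}, and prove it in
Sect.~\ref{sec:proof}.
Indices run from $0$ to $n-1$, and costs are numbers of operations in exact
arithmetic.

\subsection{Likelihood for a general covariance matrix}
\label{sec:general}

A symmetric positive definite matrix $C$ has a unique decomposition
\begin{equation}
  \label{eq:cholesky}
  C = LDL\t,
\end{equation}
where $L$ is lower triangular with a unit diagonal, and $D$ is diagonal with
positive entries $D_i$ \citep[e.g.,][]{golub2013}.
This is the only external result used in the proof.
For a vector of residuals $y$, the Gaussian log-likelihood is
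\begin{equation}
  \label{eq:loglike}
  \ln\L = -\frac{1}{2}\sum_i\left(\frac{x_i^2}{D_i}+\ln(2\pi D_i)\right),
  \qquad x=L^{-1}y.
\end{equation}

\subsection{\spleaf{} matrices and main result}
\label{sec:statement}

Let $b_i$ be integers with $0\leq b_i\leq i$, and let $\mean{b}$ and
$\mean{b^2}$ be the means of $b_i$ and $b_i^2$.
We say that a matrix has profile $b$ if its entry $(i,j)$ vanishes whenever
$j<i-b_i$.
A symmetric \spleaf{} matrix is a matrix of the form
\begin{equation}
  \label{eq:spleaf}
  C = \diag(A) + \tril\left(UV\t\right) + \triu\left(VU\t\right) + F,
\end{equation}
where $A$ is a vector, $U$ and $V$ are $n\times r$ matrices, and $F$ is
symmetric, with a zero diagonal and with profile $b$.
The operators $\tril$ and $\triu$ keep the strictly lower and strictly upper
triangular parts.
We take $r\geq1$, using a zero column if there is no semiseparable part.
For any $n\times r$ matrix $U$, we write $U_i$ for its $i$-th row, regarded as
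a column vector of size $r$.

\medskip
\noindent\textbf{Theorem} (DHS).
\textit{Let the matrix $C$ of Eq.~(\ref{eq:spleaf}) be positive definite, and
let $L$ and $D$ be as in Eq.~(\ref{eq:cholesky}).}
\begin{enumerate}
  \item \textit{There are an $n\times r$ matrix $W$ and a strictly lower
      triangular matrix $G$ with profile $b$ such that}
    \begin{equation}
      \label{eq:L}
      L = \id + \tril\left(UW\t\right) + G.
    \end{equation}
  \item \textit{Given $D$, $W$, and $G$, the determinant of $C$ is obtained in
      $\O(n)$ operations, and the product of $L$, $L\t$, or their inverses
      with a vector in $\O((r+\mean{b})n)$ operations.}
  \item \textit{The matrices $D$, $W$, and $G$ can be computed in
      $\O((r^2+r\mean{b}+\mean{b^2})n)$ operations, with a memory footprint
      of $\O((r+\mean{b})n)$.}
\end{enumerate}

\subsection{Proof and algorithms}
\label{sec:proof}

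\subsubsection{Structure of the Cholesky factor}
\label{sec:structure}

We write the $i$-th column of $C$ as $VU_i+h^{(i)}$.
By Eq.~(\ref{eq:spleaf}),
\begin{equation}
  \label{eq:h}
  h^{(i)}_j=F_{i,j}\quad(j<i),
  \qquad
  h^{(i)}_i=A_i-U_i\cdot V_i.
\end{equation}
The entries with $j>i$ will not be needed.
We define $X$ and $z^{(i)}$ by the triangular systems
\begin{equation}
  \label{eq:systems}
  LX=V,
  \qquad
  Lz^{(i)}=h^{(i)}.
\end{equation}
The $i$-th column of $L^{-1}C=DL\t$ then reads
\begin{equation}
  \label{eq:key}
  \boxed{D_jL_{i,j}=U_i\cdot X_j+z^{(i)}_j.}
\end{equation}
For $j<i$, this is Eq.~(\ref{eq:L}) with
\begin{equation}
  \label{eq:WG}
  W_j=X_j/D_j,
  \qquad
  G_{i,j}=z^{(i)}_j/D_j.
\end{equation}
The first $i-b_i$ entries of $h^{(i)}$ vanish.
Since $L^{-1}$ is lower triangular, so do those of $z^{(i)}$.
Thus $G$ has profile $b$, which proves the first statement.

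\subsubsection{Solving, products, and determinant}
\label{sec:solve}

Let us solve $Lx=y$, where $y$, and hence $x$, vanishes before some index $m$
(for a general vector, $m=0$).
With the running sum $f_j=\sum_{k<j}W_kx_k$, Eq.~(\ref{eq:L}) gives, for
$j\geq m$,
\begin{align}
  \label{eq:f}
  f_m & = 0,\qquad f_j=f_{j-1}+W_{j-1}x_{j-1}\quad(j>m), \\
  \label{eq:x}
  x_j & = y_j-U_j\cdot f_j-\sum_{k=\max(m,\,j-b_j)}^{j-1}G_{j,k}x_k.
\end{align}
We call the evaluation of $f_j$ and $x_j$ step $j$ of the substitution.
It costs $\O(r+\min(b_j,j-m))$ operations, and it only uses $W_{j-1}$ and row
$j$ of $G$, besides $U_j$, $y_j$, and the results of the previous steps.

A full substitution therefore costs $\O((r+\mean{b})n)$, and so does the
product $y=Lx$, which is Eq.~(\ref{eq:x}) solved for $y_j$.
Similarly, $y=L\t x$ reads
\begin{equation}
  \label{eq:transpose}
  y_j=x_j+W_j\cdot g_j+\sum_{i>j}G_{i,j}x_i,
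  \qquad
  g_j=\sum_{i>j}U_ix_i.
\end{equation}
We evaluate this for decreasing $j$, in either unknown, at the same cost: as
soon as $x_i$ is available, we add its contribution to $g$ and to the $b_i$
sums in which it appears.
Finally, $\det C=\prod_iD_i$.
This proves the second statement.

\subsubsection{Computing the decomposition}
\label{sec:compute}

We solve the systems of Eq.~(\ref{eq:systems}) while building $L$ row by row.
Suppose that the rows $j<i$ of $D$, $W$, and $G$ are known, and that the $r$
substitutions for the columns of $X$ have been carried out up to step $i-1$.
We then proceed as follows:
\begin{enumerate}
  \item Start the substitution for $z^{(i)}$ at $m=i-b_i$ and perform the
    steps $j<i$. By Eq.~(\ref{eq:WG}), this gives row $i$ of $G$.
  \item With this row, perform step $i$ for $z^{(i)}$ and for the $r$ columns
    of $X$. This gives $z^{(i)}_i$ and $X_i$.
  \item Set $D_i=U_i\cdot X_i+z^{(i)}_i$, which is Eq.~(\ref{eq:key}) for
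    $j=i$, and $W_i=X_i/D_i$.
\end{enumerate}
Each step only uses quantities that are already known.
Row $i$ takes $b_i+1+r$ steps, each of cost $\O(r+b_i)$, so that the total cost
is
\begin{equation}
  \O\Big(\sum_i(r+b_i)^2\Big)
  =\O\left(\left(r^2+r\mean{b}+\mean{b^2}\right)n\right).
\end{equation}
Besides the inputs and outputs, we only store $X$, the current vector
$z^{(i)}$, and $r+1$ running sums of size $r$.
The footprint is thus $\O((r+\mean{b})n)$.\footnote{In the degenerate case
$r>n$, we drop the running sums for $X$ and evaluate
$X_i=V_i-\sum_{k<i}L_{i,k}X_k$ directly from Eq.~(\ref{eq:L}). This takes
$\O(nr)$ operations per row, which is within $\O(r^2)$.}
This proves the third statement and completes the proof of the theorem.

\subsection{Preconditioning and derivatives}
\label{sec:complements}

DHS complement their theorem with a preconditioned algorithm, which avoids
overflows for exponential kernels, and with the backpropagation of the
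gradient.
The first is a rescaling of the algorithm above
(Appendix~\ref{sec:recursions}).
The second gives the gradient of $\ln\L$ within the cost bound of the
factorization, with a footprint of $\O((r+\mean{b})rn)$
(Appendix~\ref{sec:gradient}).
Neither appendix is needed for the proof of the theorem.

\section{Application to calibration noise}
\label{sec:example}

When the measurements of each night share a calibration error, $F$ is block
diagonal and $b_i$ counts the earlier measurements of the same night.
The substitution for $z^{(i)}$ then starts at the beginning of that night, and
the previous nights only enter through $X$ and $W$.

As an example that can be checked by hand, we take one measurement on a first
night and three on a second night.
We assume a white noise, a nightly calibration error, and an offset common to
all the data, each with unit variance.
Then $r=1$, $U_i=V_i=1$, $b=(0,0,1,2)$, and
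\begin{equation}
  C=\begin{pmatrix}
    3 & 1 & 1 & 1 \\
    1 & 3 & 2 & 2 \\
    1 & 2 & 3 & 2 \\
    1 & 2 & 2 & 3
  \end{pmatrix}.
\end{equation}
The algorithm of Sect.~\ref{sec:compute} gives
\begin{equation}
  \begin{array}{c|ccccc}
    i & z^{(i)}_{i-b_i},\dots,z^{(i)}_{i-1} & z^{(i)}_i & X_i & D_i & W_i \\
    \hline
    0 & \text{--} & 2     & 1    & 3     & 1/3  \\
    1 & \text{--} & 2     & 2/3  & 8/3   & 1/4  \\
    2 & 1         & 11/8  & 1/4  & 13/8  & 2/13 \\
    3 & 1,\ 3/8   & 16/13 & 2/13 & 18/13 & 1/9
  \end{array}
\end{equation}
Hence $G_{2,1}=G_{3,1}=3/8$ and $G_{3,2}=3/13$.
Equation~(\ref{eq:L}) yields $L_{i,0}=1/3$ for $i>0$, $L_{2,1}=L_{3,1}=5/8$,
and $L_{3,2}=5/13$, in agreement with a direct elimination on $C$.

\section{Conclusion}
\label{sec:conclusion}

We have proved the \spleaf{} factorization theorem for positive definite
matrices, with an arbitrary rank and an arbitrary profile, from the single
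identity of Eq.~(\ref{eq:key}).
Below the diagonal, this identity gives the structure of the factor, because a
forward substitution preserves leading zeros.
On the diagonal, it gives the pivots.
The factorization therefore consists of $r$ full substitutions and one short
substitution per row, and its cost is found by counting their steps.

\appendix

\section{Explicit recursions and their preconditioned form}
\label{sec:recursions}

In this appendix, we write out the algorithm of Sect.~\ref{sec:compute}.
Since $X_k=D_kW_k$ and $z^{(i)}_k=D_kG_{i,k}$ for $k<i$, the running sums of
the substitutions for $X$ and for $z^{(i)}$ are
\begin{equation}
  \label{eq:SZ}
  S_i=\sum_{k<i}D_kW_kW_k\t,
  \qquad
  Z_{i,j}=\sum_{k=i-b_i}^{j-1}D_kG_{i,k}W_k,
\end{equation}
where $i-b_i\leq j\leq i$.
These are the two auxiliary tensors of DHS.
Applying Eq.~(\ref{eq:x}) to $z^{(i)}$ at step $j<i$, and to $X$ at step $i$,
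we obtain
\begin{align}
  \label{eq:recG}
  D_jG_{i,j} & = F_{i,j}-U_j\cdot Z_{i,j}
  -\sum_{k=\max(i-b_i,\,j-b_j)}^{j-1}G_{j,k}D_kG_{i,k}, \\
  \label{eq:recW}
  D_iW_i & = X_i = V_i-S_iU_i-Z_{i,i}.
\end{align}
Step $i$ for $z^{(i)}$ gives
$z^{(i)}_i=A_i-U_i\cdot(V_i+Z_{i,i})-\sum_kG_{i,k}^2D_k$.
Adding $U_i\cdot X_i$, we find
\begin{equation}
  \label{eq:recD}
  D_i=A_i-U_i\cdot\left(S_iU_i+2Z_{i,i}\right)
  -\sum_{k=i-b_i}^{i-1}G_{i,k}^2D_k.
\end{equation}
Equations~(\ref{eq:SZ})--(\ref{eq:recD}) are the recursions of DHS.

In the preconditioned representation \citep[DHS;][]{foremanmackey2017}, the
positive definite matrix $C$ is given by its diagonal $A$ and by
\begin{equation}
  C_{i,j}=\tilde{U}_i\cdot\Phi_{i-1}\cdots\Phi_j\tilde{V}_j+F_{i,j}
  \qquad(j<i),
\end{equation}
where the $\Phi_k$ are diagonal $r\times r$ matrices.
We first assume that they are invertible, and set
$P_i=\Phi_{i-1}\cdots\Phi_0$, with $P_0=\id$.
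The theorem applies with $U_i=P_i\tilde{U}_i$ and $V_i=P_i^{-1}\tilde{V}_i$.
We define
\begin{align}
  \tilde{W}_i & =P_iW_i, &
  \tilde{S}_i & =P_iS_iP_i, &
  \tilde{Z}_{i,j} & =P_jZ_{i,j}, \nonumber\\
  \tilde{f}_j & =P_jf_j, &
  \tilde{g}_j & =P_j^{-1}g_j.
\end{align}
The factors $P$ cancel in all the scalar products.
Equations~(\ref{eq:x}), (\ref{eq:recG}), and (\ref{eq:recD}), and the formula
for $y_j$ in Eq.~(\ref{eq:transpose}), thus hold unchanged for the variables
with tildes.
So does Eq.~(\ref{eq:recW}), after multiplication by $P_i$.
Only the updates of the running sums are modified:
\begin{align}
  \tilde{S}_{i+1} & =\Phi_i\left(\tilde{S}_i
    +D_i\tilde{W}_i\tilde{W}_i\t\right)\Phi_i, \nonumber\\
  \tilde{Z}_{i,j+1} & =\Phi_j\left(\tilde{Z}_{i,j}
    +D_jG_{i,j}\tilde{W}_j\right), \nonumber\\
  \tilde{f}_{j+1} & =\Phi_j\left(\tilde{f}_j+\tilde{W}_jx_j\right), \nonumber\\
  \label{eq:updates}
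  \tilde{g}_j & =\Phi_j\left(\tilde{g}_{j+1}+\tilde{U}_{j+1}x_{j+1}\right),
\end{align}
with $\tilde{S}_0$, $\tilde{Z}_{i,i-b_i}$, $\tilde{f}_0$, and $\tilde{g}_{n-1}$
equal to zero.
The factor is
$L_{i,j}=\tilde{U}_i\cdot\Phi_{i-1}\cdots\Phi_j\tilde{W}_j+G_{i,j}$ for $j<i$.
The matrices $P_i$ are never formed, the cost only changes by a constant
factor, and the only additional storage is for the diagonals of the $\Phi_k$.

These formulas remain valid when some $\Phi_k$ are singular.
Indeed, we can approximate them by invertible diagonal matrices.
The perturbed covariance matrix is eventually positive definite, and its
factors converge to $L$ and $D$.
Since the recursions only divide by the pivots, whose limits are positive, each
formula passes to the limit in turn.

\section{Cost of the gradient}
\label{sec:gradient}

Like DHS and \citet{foremanmackey2018}, we use reverse-mode differentiation
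\citep[e.g.,][]{griewank2008}.
The recursions of Appendix~\ref{sec:recursions} compute $D$ and $x=L^{-1}y$
through scalar assignments of the form $q=p$ or $q=p/D_j$.
Here, $p$ is a sum of monomials of degree at most five in the inputs and in
previously computed variables.
Row $i$ involves $\O((r+b_i)^2)$ monomials and creates $\O(r^2+rb_i)$
variables, all of which we keep in memory.

To each input or variable $q$, we attach an accumulator $\hat{q}$.
Following Eq.~(\ref{eq:loglike}), we initialize
\begin{equation}
  \hat{x}_i=-\frac{x_i}{D_i},
  \qquad
  \hat{D}_i=\frac{1}{2}\left(\frac{x_i^2}{D_i^2}-\frac{1}{D_i}\right),
\end{equation}
and set the other accumulators to zero.
We then visit the assignments in reverse order and, for each argument $a$ of
the assignment defining $q$, we add $\hat{q}\,\partial q/\partial a$ to
$\hat{a}$.
By the chain rule, the accumulators of the inputs finally contain the
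derivatives of $\ln\L$ with respect to $y$, $A$, $\tilde{U}$, $\tilde{V}$, the
diagonals of the $\Phi_k$, and the stored entries of $F$.

Each monomial is differentiated in a bounded number of operations, and the
denominator of $q=p/D_j$ contributes the single term $-q/D_j$.
The cost is therefore $\O((r^2+r\mean{b}+\mean{b^2})n)$, the footprint is
$\O((r+\mean{b})rn)$, and the only divisions are by the pivots $D_j$.

\end{document}
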